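\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathbb{F}}}
\def\Z{{\mathbb{Z}}}
\def\xx{{\mathcal X}}
\def\yy{{\mathcal Y}}
\def\zz{{\mathcal Z}}
\def\eps{\varepsilon}

\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On uncertainty principles for few chirp bases in prime dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an uncertainty principle beyond the square root barrier for a small explicit family of the standard
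mutually unbiased bases of $\C^p$. For $0<\eps\leq1$ and every large prime $p$, we give at most $(\log p)^\eps$
such bases in which arbitrary sets of size $L\sqrt p$, $2\leq L\leq p^{c\eps}$, are strongly annihilating, with a
constant polynomial in $L$. A power gain also holds for the R\'enyi entropy of each order less than one.

The main step is a sum-product estimate with polylogarithmically many dilates: every $A\subset\F_p$ with
$|A|\leq\sqrt p$ satisfies $|A+2^jA|\geq|A|^{1+c}$ for some $0\leq j\leq(2\log p)^C$.
Any estimate of this kind needs at least $c'\log\log p$ dilates.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the number of coefficients needed to approximate one vector of $\C^d$ in each of
several orthonormal bases. For two unbiased bases, Ghobber and Jaming \cite{GJ} bounded the norm of a vector by its
coefficients outside two sets $S,\Sigma$, with an explicit constant, as soon as $|S||\Sigma|<d$. For the standard
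and Fourier bases, no well-conditioned estimate holds much beyond this \emph{square root barrier}, even when $d$ is
prime. We show that, in prime dimension, adding very few chirp bases moves the barrier by a power of the dimension.

\subsection{Main results}
We first fix some notation. Let $p$ be an odd prime, identify $\C^p$ with the functions on $\F_p$, and write
$e(x)=e^{2i\pi x/p}$ for $x\in\F_p$. The \emph{chirp basis} $\Phi^t$ of slope $t\in\F_p$ consists of the vectors
$$
\Phi^t_b(y)=p^{-1/2}e(ty^2/2+by),\qquad b\in\F_p,
$$
the division being done in $\F_p$. Thus $\Phi^0$ is the Fourier basis. With the standard basis $\Phi^\infty$, these
are the $p+1$ standard mutually unbiased bases. We write $\norm{f}_{\ell^q(\Phi^t,S)}$ for the $\ell^q$ norm of
$(\scal{f,\Phi^t_b})_{b\in S}$ and omit $S$ when $S=\F_p$. The R\'enyi entropy of order $\alpha\in(0,1)$ of a unit
vector is
$$
H_\alpha(f,\Phi^t)=\frac1{1-\alpha}\log\sum_b|\scal{f,\Phi^t_b}|^{2\alpha}.
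$$
The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$
is the one of Theorem C below.

\begin{definition}
Let $J=\lceil(2\log p)^{C_0}\rceil$ and let $w\geq1$ be an integer. A set $T\subset\F_p\setminus\{0\}$ is
\emph{$w$-generating} if $1\in T$ and each of $1,2,4,\ldots,2^{J-1}$ is a product of $w$ elements of $T$, with
repetitions allowed. We put $T^*=T\cup\{0,\infty\}$.
\end{definition}

\begin{thmA}
Let $p$ be an odd prime and let $T$ be $w$-generating.
\begin{enumerate}
\item If $2\leq L\leq p^{c/w}$ and the sets $S_t\subset\F_p$, $t\in T^*$, have at most $L\sqrt p$ elements each,
then for every $f\in\C^p$,
$$
\norm{f}_2\leq L^C\max_{t\in T^*}\norm{f}_{\ell^2(\Phi^t,S_t^c)}.
$$
\item For $0<\alpha<1$ there is $c_\alpha>0$, depending only on $\alpha$, such that every unit vector $f$ satisfies
$$
\max_{t\in T^*}H_\alpha(f,\Phi^t)\geq\Bigl(\frac12+\frac{c_\alpha}w\Bigr)\log p-\log2.
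$$
\end{enumerate}
\end{thmA}

Generating sets can be very small. Let $m\geq1$ and $B=\lceil J^{1/m}\rceil$. Writing exponents in base $B$ shows
that
$$
T_m=\{2^{iB^u}:\ 0\leq i<B,\ 0\leq u<m\}\quad\mbox{and}\quad T'_m=\{1\}\cup\{2^{B^u}:\ 0\leq u<m\}
$$
are $m$-generating and $mB$-generating respectively. For large $p$, the admissible excess $L$ over $\sqrt p$ is
therefore at least

--- $p^{c\eps}$ with at most $(\log p)^\eps$ bases, for fixed $0<\eps\leq1$ (take $T_m$ with
$m=\lceil2C_0/\eps\rceil$);

--- $p^{c/\log\log p}$ with $O(\log\log p)$ bases (take $T'_m$ with $m=\lceil\log_2J\rceil$);

--- $\exp\bigl(c_k(\log p)^{1-C/k}\bigr)$ with a fixed, sufficiently large number $k$ of bases (take $T'_{k-3}$).

\smallskip

Theorem A rests on the following expansion property, whose second part limits how small $T$ can be.

\begin{thmB}
Let $p$ be an odd prime.
\begin{enumerate}
\item If $T$ is $w$-generating, then every non-empty $A\subset\F_p$ satisfies
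$$
\max_{t\in T}|A+tA|\geq|A|\,\min\bigl(|A|,p/|A|\bigr)^{c/w}.
$$
\item Let $T\subset\F_p\setminus\{0\}$ be any set of $k\geq1$ elements and put $\beta=(\log p)^{1-1/(k+1)}$. There
is a set $A$ with $e^{-\beta}\sqrt p\leq|A|\leq\sqrt p$ and $|A+tA|\leq e^{4\beta}|A|$ for all $t\in T$.
\end{enumerate}
\end{thmB}

Consider sets of size $p^{1/2-o(1)}$. For fixed large $k$, the best expansion factor that $k$ dilates can guarantee is
thus $\exp\bigl((\log p)^{1-\Theta(1/k)}\bigr)$. A factor $|A|^\theta$, $0<\theta\leq1$, for all $|A|\leq\sqrt p$
requires $k+1\geq\log\log p/\log(10/\theta)$.

Both theorems come from an inverse theorem for Shannon entropy $H$. For random variables $X,Y$ in a finite Abelian
group, the \emph{Ruzsa distance} is $d(X;Y)=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies
of $X,Y$. We write $U_\Gamma$ for a uniform variable on $\Gamma$.

\begin{thmC}
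There are absolute constants $C_0,C$ with the following property. Let $G$ be a non-trivial finite Abelian group of
odd order and let $J\geq(2\log|G|)^{C_0}$ be an integer. For every $G$-valued random variable $X$ there is a subgroup
$\Gamma$ of $G$ such that
$$
d(X;U_\Gamma)\leq\frac CJ\sum_{j=0}^{J-1}d(X;2^jX).
$$
\end{thmC}

The constants produced by the proof are extremely poor, so these results are of asymptotic interest only.

\subsection{Comparison with existing results}
The threshold $|S||\Sigma|<d$ appears in Donoho-Stark \cite{DS} and Elad-Bruckstein \cite{EB}, and its form with
an explicit annihilation constant is \cite[Theorem A]{GJ}. In prime dimension, Tao \cite{Ta1} showed that the exact
supports of $f\neq0$ and $\hat f$ have total size at least $p+1$. As pointed out in \cite{GJ}, this gives no constant.
Periodized Gaussians show that, for two intervals of length $L\sqrt p$, the constant grows at least like
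$e^{cL^2}$ (see \cite{BLM,Ba}). Theorem A has $L^C$ instead, for arbitrary sets, at the price of a few more bases.

Whether a small family of the standard bases is significantly more uncertain than two of them has been studied in
quantum information; see the survey \cite{WW}. For $k$ mutually unbiased bases, the second moment bound \cite{WYM}
gives average entropy at least $\log\frac{kp}{p+k-1}$. This exceeds $\frac12\log p$ only if $k>\sqrt p$.
Ballester-Wehner \cite{BW} showed that $\sqrt d+1$ bases may give no gain at all when $d$ is the square of a prime
power. In prime dimension, Ambainis \cite{Am} found a vector with average Shannon entropy
$\frac12\log p+O(\log\log p)$ in $\Phi^\infty,\Phi^0,\Phi^1$. He also found families of $p^\eps$ chirp bases for which
the minimal average is at most $(\frac12+\eps+o(1))\log p$. To our knowledge, no power gain was known for any family of
$p^{o(1)}$ chirp bases, in either sense of Theorem A. Our result does not cover the Shannon case $\alpha=1$.

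The sum-product theorem of Bourgain-Katz-Tao \cite{BKT}, in the form given by Bourgain \cite{Bo}, yields
$\max_{t\in T}|A+tA|\geq c|T|^c|A|$ for any $T$ with $|T|\leq|A|\leq\sqrt p$. A gain $p^c$ then needs a power of $p$
many dilates, and for $T=\{1,\ldots,k\}$ this cannot be avoided. Theorem B obtains such a gain from $(\log p)^\eps$ explicit
dilates. In characteristic zero, a single transcendental dilate gives the factor $\exp(c\sqrt{\log|A|})$, by
Conlon-Lim \cite{CL}. The example in Theorem B(2) adapts the matching construction in \cite{KL}.

The proof of Theorem C follows the entropy decrement scheme of Gowers-Green-Manners-Tao \cite{GGMT1,GGMT2}. We take
from them the fibring inequality and the use of the entropic Balog-Szemer\'edi-Gowers lemma. Their argument needs
bounded torsion, since discrete Gaussians admit no decrement. We replace torsion by approximate invariance under
$x\mapsto2x$. To preserve this invariance under conditioning we work with random measures, and to control their
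randomness we use the polarization martingale of Ar\i kan \cite{Ar}. The passage from vectors to sets uses the
symmetry lemma of \cite{GJ}. Large values of the ambiguity function are combined with additive combinatorics in a
similar way in stabilizer testing \cite{AD}.

\subsection{Link with compressive sensing}
Explicit matrices with the Restricted Isometry Property beyond the square root barrier were first built in
\cite{BDFKK}, from selected vectors of many chirp bases; see \cite{KM} for recent progress. Theorem A is of a different
nature, because the union of the complete bases $\Phi^\infty$ and $\Phi^0$ already fails that property above order
$\sqrt p$. It says that a signal cannot be very compressible in all the bases of $T^*$ at once. Stronger uncertainty
relations are known for random bases and for bases built from extractors \cite{FHS}. The point here is that the bases
are the classical ones, which are also the rows of a short-time Fourier transform (Corollary \ref{cor:stft}).

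\subsection*{Outline of the paper}
Section \ref{sec:dil} contains the proofs of Theorems C and B. In Section \ref{sec:up} we deduce a projection theorem
in $\F_p^2$ and then Theorem A. The last section lists the questions that remain open.

\section{Sums of dilates by powers of two}\label{sec:dil}

\subsection{Further notations on entropy}
In this section $G$ is a non-trivial finite Abelian group of odd order and $n=\log|G|$. All random variables take
finitely many values, and $I$ denotes mutual information. We put $\sigma(X;Y)=d(X;-Y)$. We use the following standard
facts (see \cite{Ta2} and the appendices of \cite{GGMT1,GGMT2}):
\begin{gather}
d(X;Z)\leq d(X;Y)+d(Y;Z),\qquad \tfrac13d(X;Y)\leq\sigma(X;Y)\leq3d(X;Y),\label{eq:ruzsa}\\
|H(X)-H(Y)|\leq2\sigma(X;Y),\label{eq:diff}
\end{gather}
and, for independent $X,Y,Z$, the Kaimanovich-Vershik inequality
\begin{equation}\label{eq:kv}
H(X+Y+Z)-H(X+Y)\leq H(Y+Z)-H(Y).
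\end{equation}
We also need the description of variables with very small doubling \cite[Theorem 1.3]{GMT}: there is an absolute
$\eps_0>0$ such that
\begin{equation}\label{eq:99}
d(X;X)\leq\eps_0\quad\Longrightarrow\quad d(X;U_\Gamma)\leq12\,d(X;X)\ \mbox{ for some subgroup }\Gamma.
\end{equation}

\begin{definition}
A \emph{source} is a finitely supported probability distribution on the set of probability measures on $G$. The
measures it charges are its \emph{components}. If $X$ is $G$-valued and $W$ is any random variable, then $(X|W)$ is the
source given by the conditional law of $X$ given $W$. We call $W$ the \emph{side information}.
\end{definition}

Every source has the form $\xx=(X|W)$, and a random variable is a source with one component. We put $H(\xx)=H(X|W)$.
We define $d(\xx;\yy)$ and $\sigma(\xx;\yy)$ by averaging over \emph{independent} components of $\xx$ and $\yy$. Then
\eqref{eq:ruzsa} and \eqref{eq:diff} hold for sources. There are two notions of doubling:
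$$
D(\xx)=\sigma(\xx;\xx),\qquad\Delta(\xx)=\E_\mu\,\sigma(\mu;\mu),
$$
where $\mu$ is a random component of $\xx$. The first compares two independent components, and the second compares a
component with itself.

Let $2\xx=(2X|W)$, and let the \emph{defect} $\delta(\xx)$ be the total variation distance between the distributions
$\xx$ and $2\xx$. The total variation distance between $\xx$ and $2^u\xx$ is at most $u\delta(\xx)$.

When we take independent copies $X_1,X_2,\ldots$ of sources, each copy has its own independent side information.
\emph{All entropies, mutual informations and conditional laws are then conditioned on all the side information}, which
we omit from the notation. For copies of $\xx$, we write
$$
h_N=H(X_1+\cdots+X_N).
$$
This sequence is non-decreasing, and it is concave by \eqref{eq:kv}. Also $h_1=H(\xx)$ and $h_2-h_1=D(\xx)$.

The second part of the next lemma is the entropic Balog-Szemer\'edi-Gowers lemma of \cite{GGMT1}.

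\begin{lemma}\label{lem:two}
\begin{enumerate}
\item Let $Y=(Y_1,\ldots,Y_b)$ be any $G^b$-valued random variable, and let $Z_1,\ldots,Z_b$ be $G$-valued and
independent of each other and of $Y$. Then
$$
H\Bigl(\sum_uY_u\Bigr)\leq H\Bigl(\sum_u(Y_u+Z_u)\Bigr)\leq H\Bigl(\sum_uZ_u\Bigr)+\sum_u\bigl(H(Y_u+Z_u)-H(Z_u)\bigr).
$$
\item Let $(A,B)$ be any $G^2$-valued random variable and $Z=A+B$. Then
$$
\Delta\bigl((A|Z)\bigr)\leq3I(A;B)+2H(Z)-H(A)-H(B).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Adding an independent variable does not decrease entropy. Further,
\begin{align*}
H\Bigl(\sum_u(Y_u+Z_u)\Bigr)-H\Bigl(\sum_uZ_u\Bigr)&=I\Bigl(Y;\sum_u(Y_u+Z_u)\Bigr)\leq I\bigl(Y;(Y_u+Z_u)_u\bigr)\\
&=H\bigl((Y_u+Z_u)_u\bigr)-\sum_uH(Z_u),
\end{align*}
and we conclude by subadditivity.

(2) Let $(A_1,B_1)$ and $(A_2,B_2)$ be copies of $(A,B)$ with the same sum $Z$, independent given $Z$. Put
$V=A_1-B_2=A_2-B_1=A_1+A_2-Z$. By submodularity,
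$$
H(V)+H(V,A_1,B_1)\leq H(V,A_1)+H(V,B_1)\leq2H(A)+2H(B).
$$
Since $H(V,A_1,B_1)=2H(A,B)-H(Z)$, we get
$$
H(A_1+A_2|Z)\leq H(V)\leq H(Z)+2I(A;B).
$$
It remains to subtract $H(A|Z)=H(A)+H(B)-I(A;B)-H(Z)$.
\end{proof}

\subsection{Descendants of a source}

\begin{definition}
Let $X_1,\ldots,X_N$ be independent copies of a source $\xx$, and let $F_1,\ldots,F_N$ be linear forms in the $X_i$
whose matrix lies in $GL_N(\Z)$. The sources
$$
\xx_i=(F_i\,|\,F_1,\ldots,F_{i-1}),\qquad 1\leq i\leq N,
$$
are the \emph{descendants} of $\xx$ attached to this matrix. They are \emph{$R$-descendants} if $N$ and the absolute
values of all entries of the matrix are at most $R$.
\end{definition}

The matrix acts bijectively on $G^N$, so the chain rule gives
\begin{equation}\label{eq:chain}
\sum_{i=1}^NH(\xx_i)=NH(\xx).
\end{equation}
We use the following form of the fibring inequality of \cite{GGMT1}.

\begin{lemma}\label{lem:fib}
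Let $\mathbf X$ and $\mathbf X'$ be independent $N$-tuples of independent copies of sources $\xx$ and $\xx'$. Let
$F_i,\xx_i$ and $F'_i,\xx'_i$ be the forms and descendants attached to the same matrix. Then
$$
\sum_{i=1}^N\sigma(\xx_i;\xx'_i)+I(\mathbf X+\mathbf X';F_1\,|\,F_1+F'_1)\leq N\sigma(\xx;\xx').
$$
\end{lemma}

\begin{proof}
Write $I_0$ for the mutual information in the statement. Then
\begin{align*}
H(\mathbf X+\mathbf X')&=H(F_1+F_1')+I_0+H(\mathbf X+\mathbf X'\,|\,F_1,F_1')\\
&\geq I_0+\sum_{i=1}^NH\bigl(F_i+F'_i\,\big|\,(F_j,F'_j)_{j<i}\bigr),
\end{align*}
by the chain rule and because conditioning reduces entropy. Now subtract half of \eqref{eq:chain} for $\xx$ and half
of it for $\xx'$.
\end{proof}

The simplest descendants of a source $\zz$ come from two copies $Z,Z'$:
$$
\zz^+=(Z+Z'),\qquad\zz^-=(Z\,|\,Z+Z').
$$
By \eqref{eq:chain} and Lemma \ref{lem:fib}, for any sources $\yy,\zz$,
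\begin{equation}\label{eq:polar}
H(\zz^\pm)=H(\zz)\pm D(\zz),\qquad\sigma(\yy^+;\zz^+)+\sigma(\yy^-;\zz^-)\leq2\sigma(\yy;\zz).
\end{equation}
If $\zz=\xx_i$ is a descendant of $\xx$ on $N$ copies, then $\zz^\pm$ are descendants of $\xx$ on $2N$ copies, with the
same bound on the entries. To see this, list the forms in the order
$(F_j,F'_j)_{j<i}$, $F_i+F'_i$, $F_i$, $(F_j,F'_j)_{j>i}$.

\begin{lemma}\label{lem:close}
If $\yy$ is an $R$-descendant of $\xx$, then $\delta(\yy)\leq R\,\delta(\xx)$ and $d(\xx;\yy)\leq12R^3D(\xx)$.
\end{lemma}

\begin{proof}
A random component of $\yy=\xx_i$ is obtained from $N$ independent components of $\xx$ by a fixed random procedure:
sample the $X_j$, reveal $F_1,\ldots,F_{i-1}$, and take the conditional law of $F_i$. Multiplication by $2$ is an
automorphism of $G$, so this procedure turns $2\xx$ into $2\yy$. Hence $\delta(\yy)\leq N\delta(\xx)$.

Put $r=D(\xx)$. Consider a sum of $b$ terms $\pm X_j$, with repetitions allowed. Apply Lemma \ref{lem:two}(1) with
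fresh copies $Z_u$ of $\xx$. By \eqref{eq:ruzsa} and concavity, the entropy of the sum is at most
$h_b+3br\leq h_1+4br$. So, if $X_0$ is one more copy, every $j$ satisfies
$$
H(\xx_j)\leq H(X_0-F_j)\leq h_1+8R^2r.
$$
With \eqref{eq:chain}, this gives $H(\xx_i)\geq h_1-8R^3r$. Therefore
$$
d(\xx;\xx_i)\leq H(X_0-F_i)-\tfrac12h_1-\tfrac12H(\xx_i)\leq12R^3r.\qedhere
$$
\end{proof}

\subsection{The decrement}
The next proposition is the heart of the paper.

\begin{proposition}\label{prop:dec}
There are absolute constants $R\geq2$ and $0<\kappa<1$ such that every source $\xx$ with $Rn\,\delta(\xx)\leq D(\xx)$
has an $R$-descendant $\yy$ with $D(\yy)\leq(1-\kappa)D(\xx)$.
\end{proposition}

\begin{proof}
We fix
$$
m=400,\quad b=2^{16},\quad k=2^{b-1},\quad N=2^k,\quad R=2^mb^2N,\quad\kappa=\frac1{4mkR}.
$$
Put $r=D(\xx)$. If $r=0$ we take $\yy=\xx$. Suppose then that $r>0$ and that every $R$-descendant $\yy$ has
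$D(\yy)>(1-\kappa)r$. By Lemma \ref{lem:fib} with $\xx'=\xx$, every $R$-descendant satisfies
\begin{equation}\label{eq:rigid}
|D(\yy)-r|\leq R\kappa r,\qquad\mbox{in particular }D(\yy)\leq2r,
\end{equation}
and the mutual information in that lemma is at most $R\kappa r$. For $M\leq R$, the form $X_1+\cdots+X_M$ can be completed
by $X_2,\ldots,X_M$ to an admissible matrix. Thus
\begin{equation}\label{eq:growth}
h_{2M}-h_M\leq2r\qquad(M\leq R).
\end{equation}
We will construct a descendant $\yy$ with $\Delta(\yy)$ much smaller than $r$, and then show that this contradicts
\eqref{eq:rigid}.

\smallskip
\noindent\emph{Step 1. Almost independent forms.}
Take independent copies $X_\omega$ of $\xx$ indexed by $\omega\in\{0,1\}^k$, and put
$$
S=\sum_\omega X_\omega,\qquad P_i=\sum_{\omega:\,\omega_i=1}X_\omega\quad(1\leq i\leq k).
$$
Fix $i$. Let $\mathbf X$ and $\mathbf X'$ be the halves $\{\omega_i=1\}$ and $\{\omega_i=0\}$ of the array, both indexed
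by the remaining coordinates. The sum of $\mathbf X$ is $P_i$, and each $P_j$ with $j\neq i$ is a function of
$\mathbf X+\mathbf X'$. Taking the sum as first form in Lemma \ref{lem:fib}, we obtain
$$
I\bigl(P_i;(P_j)_{j\neq i}\,|\,S\bigr)\leq R\kappa r.
$$
Let $A_j=P_1+\cdots+P_j$ and, for $2j\leq k$, let $B_j=A_{2j}-A_j$. By the chain rule,
\begin{equation}\label{eq:indep}
I(A_j;B_j\,|\,S)\leq\sum_{i=j+1}^{2j}I\bigl(P_i;(P_1,\ldots,P_{i-1})\,|\,S\bigr)\leq kR\kappa r.
\end{equation}
Put $a_j=H(A_j|S)$. Permuting the coordinates of the cube shows that $H(B_j|S)=a_j$.

\smallskip
\noindent\emph{Step 2. Their sums grow slowly.}
First, \eqref{eq:growth} gives $a_1=2h_{N/2}-h_N\geq h_N-4r$.

Next, $A_k=\sum_\omega|\omega|X_\omega$, where $|\omega|=\sum_i\omega_i<2^b$. Expanding $|\omega|$ in base $2$, we write
$$
A_k=\sum_{u=0}^{b-1}2^uY_u,
$$
where each $Y_u$ is a sum of at most $N$ distinct $X_\omega$. Let $Z_0,\ldots,Z_{b-1}$ be independent, each a sum of $bN$
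fresh copies of $\xx$.

Here we use the defect. The entropy $H(2^uY_u+Z_u)$ is the average of a function of the components with values in
$[0,n]$. Replacing each $2^uX_\omega$ by $X_\omega$ changes the joint distribution of the components by at most
$Nb\,\delta(\xx)$ in total variation. Hence
$$
H(2^uY_u+Z_u)\leq h_{bN+N}+Nb\,n\,\delta(\xx).
$$
By concavity and \eqref{eq:growth},
$$
h_{bN+N}-h_{bN}\leq\frac2b(h_{bN}-h_{bN/2})\leq\frac{4r}b,\qquad h_{b^2N}\leq h_N+4r\log_2b.
$$
Lemma \ref{lem:two}(1) and the hypothesis on $\delta(\xx)$ now give
$$
a_k\leq H(A_k)\leq h_{b^2N}+4r+b^2Nn\,\delta(\xx)\leq h_N+(5+4\log_2b)r.
$$
So $a_k-a_1\leq73r$. As $k=2^{b-1}$, there is a power of two $j<k$ with
\begin{equation}\label{eq:slow}
a_{2j}-a_j\leq\frac{73r}{b-1}\leq\frac r{2m}.
\end{equation}

For this $j$, let $\yy=(A_j\,|\,S,A_{2j})$. Denote the unit vectors of the cube by $e_1,\ldots,e_k$. On the indices
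$\omega=0,e_{j+1},e_1$, the forms $S,A_{2j},A_j$ have coefficients $(1,1,1)$, $(0,1,1)$, $(0,0,1)$. Together with the
other coordinates $X_\omega$, they therefore form a matrix of $GL_N(\Z)$ with entries at most $k$. So $\yy$ is an
$R$-descendant. Apply Lemma \ref{lem:two}(2) to $(A_j,B_j)$, conditionally on $S$ and the side information, and average.
With \eqref{eq:indep} and \eqref{eq:slow} we find
\begin{equation}\label{eq:diag}
m\Delta(\yy)\leq3mkR\kappa r+2m(a_{2j}-a_j)\leq\tfrac74r.
\end{equation}

\smallskip
\noindent\emph{Step 3. Polarization.}
Let $\tau=(\tau_1,\ldots,\tau_m)$ be independent uniform signs. For a source $\zz$, write
$\zz^\tau=(\cdots(\zz^{\tau_1})^{\tau_2}\cdots)^{\tau_m}$. By \eqref{eq:polar},
\begin{equation}\label{eq:mart}
H(\zz^\tau)-H(\zz)=\sum_{i=1}^m\tau_iD(\zz^{\tau_1\cdots\tau_{i-1}}).
\end{equation}
Each $\yy^{\tau_1\cdots\tau_{i-1}}$ is an $R$-descendant of $\xx$, since $2^mN\leq R$. Comparing second and fourth
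moments gives $\E|\sum_i\tau_i|\geq\sqrt{m/3}>11$. Hence \eqref{eq:rigid} yields
\begin{equation}\label{eq:spread}
\E_\tau|H(\yy^\tau)-H(\yy)|\geq11r-mR\kappa r>10r.
\end{equation}

Now let $\mu$ be a component of $\yy$, regarded as a source with one component. Iterating \eqref{eq:polar} gives
$$
\E_\tau\,\sigma(\yy^\tau;\mu^\tau)\leq\sigma(\yy;\mu),\qquad\E_\tau D(\mu^{\tau_1\cdots\tau_{i-1}})\leq D(\mu).
$$
We compare $H(\yy^\tau)$ successively with $H(\mu^\tau)$, $H(\mu)$ and $H(\yy)$. The first and last differences are
bounded by \eqref{eq:diff}, and the middle one by \eqref{eq:mart}. This gives
$$
\E_\tau|H(\yy^\tau)-H(\yy)|\leq2\sigma(\yy;\mu)+mD(\mu)+2\sigma(\yy;\mu).
$$
Averaging over $\mu$ and using \eqref{eq:rigid} and \eqref{eq:diag}, we obtain
$$
\E_\tau|H(\yy^\tau)-H(\yy)|\leq4D(\yy)+m\Delta(\yy)\leq8r+\tfrac74r.
$$
This contradicts \eqref{eq:spread}.
\end{proof}

\begin{proof}[Proof of Theorem C]
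Let $j$ be uniform on $\{0,\ldots,J-1\}$ and independent of $X$, and let $\xx^{(0)}=(2^jX\,|\,j)$. Then
$\delta(\xx^{(0)})\leq1/J$, and the average in the theorem is $K=d(X;\xx^{(0)})$. By \eqref{eq:ruzsa},
$D(\xx^{(0)})\leq6K$. Also $D(\xx^{(0)})\leq n$.

Put $\eps_1=\eps_0/6$. As long as $D(\xx^{(i)})>\eps_1$, let $\xx^{(i+1)}$ be the descendant of $\xx^{(i)}$ given by
Proposition \ref{prop:dec}. We check inductively that the proposition applies. At such a stage,
$\eps_1<(1-\kappa)^in$, so $i\leq\kappa^{-1}\log(n/\eps_1)$. By Lemma \ref{lem:close},
$$
Rn\,\delta(\xx^{(i)})\leq\frac{R^{i+1}n}J\leq\frac{Rn}J\Bigl(\frac n{\eps_1}\Bigr)^{\kappa^{-1}\log R}\leq\eps_1,
$$
provided $J\geq(2n)^{C_0}$ with $C_0$ a large enough absolute constant.

The process therefore stops at a source $\yy$ with $D(\yy)\leq\min(\eps_1,6K)$. By Lemma \ref{lem:close} and the triangle
inequality,
$$
d(X;\yy)\leq K+12R^3\sum_{i\geq0}(1-\kappa)^i\,6K\leq CK.
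$$
Choose a component $\mu$ of $\yy$ with $d(\mu;\yy)\leq d(\yy;\yy)\leq3D(\yy)$. Then
$d(\mu;\mu)\leq6D(\yy)\leq\eps_0$, and \eqref{eq:99} gives a subgroup $\Gamma$ with $d(\mu;U_\Gamma)\leq72D(\yy)$.
Finally,
$$
d(X;U_\Gamma)\leq d(X;\yy)+d(\yy;\mu)+d(\mu;U_\Gamma)\leq CK.\qedhere
$$
\end{proof}

\begin{remark}
Suppose that $G$ has odd exponent $M$, and put $\gamma(a)=H(X-aX')-H(X)$, where $X'$ is an independent copy of $X$.
Lemma \ref{lem:two}(1) gives $\gamma(a+1)\leq\gamma(a)+4d(X;X)$, and the triangle inequality gives
$\gamma(2a)\leq\gamma(a)+\gamma(2)$. Reducing $2^j$ modulo $M$, we get $d(X;2^jX)\leq C\log M\,d(X;X)$ for all $j$.
Theorem C thus contains the entropy form of Marton's conjecture for odd exponent, with constant $O(\log M)$. The
constant in \cite{GGMT2} is $O(M^3)$.
\end{remark}

\subsection{Sums of dilates in a prime field}

\begin{corollary}\label{cor:fp}
If $T$ is $w$-generating, then every $\F_p$-valued random variable $X$ satisfies
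$$
\min\bigl(H(X),\log p-H(X)\bigr)\leq Cw\max_{t\in T}d(X;tX).
$$
\end{corollary}

\begin{proof}
For $s,t\neq0$ we have $d(X;stX)\leq d(X;sX)+d(sX;stX)=d(X;sX)+d(X;tX)$. So
$d(X;2^jX)\leq w\max_{t\in T}d(X;tX)$ for $j<J$. The only subgroups are $\{0\}$ and $\F_p$, and their distances to $X$
are $\frac12H(X)$ and $\frac12(\log p-H(X))$. Now apply Theorem C.
\end{proof}

\begin{proof}[Proof of Theorem B]
(1) For $X$ uniform on $A$, we have $\log(|A+tA|/|A|)\geq\sigma(X;tX)\geq\frac13d(X;tX)$. The claim follows from
Corollary \ref{cor:fp}.

(2) Let $T=\{t_1,\ldots,t_k\}$ and $M=\lfloor(\log p)^{1/(k+1)}\rfloor$, so that $M^k\leq\beta$ and
$p^{1/M}\leq e^{2\beta}$. For $N\geq1$ put
$$
A_N=\Bigl\{\sum_{\nu\in\{0,\ldots,M-1\}^k}x_\nu\,t_1^{\nu_1}\cdots t_k^{\nu_k}\ :\ x_\nu\in\{0,\ldots,N-1\}\Bigr\}.
$$
Then $A_1=\{0\}$, $A_N=\F_p$ for $N\geq p$, and $|A_{2N}|\leq2^{M^k}|A_N|$. So some $A=A_N$ satisfies
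$e^{-\beta}\sqrt p\leq|A|\leq\sqrt p$.

Fix $t=t_i$ and let $B$ be the set of the above sums that involve only indices with $\nu_i=0$. Put $B_0=\{0\}$ and
$B_{j+1}=B_j+t^jB$, so that $B_M=A$. For some $j<M$ we have $|B_j+t^jB|\leq p^{1/M}|B_j|$. Take a maximal set
$Q\subset t^jB$ such that the translates $x+B_j$, $x\in Q$, are disjoint. Then $|Q|\leq p^{1/M}$ and
$t^jB\subset Q+B_j-B_j$. Since $t^{M-j}B_j\subset A$ and $tA\subset A+t^MB$, it follows that
$$
A+tA\subset t^{M-j}Q+A+A+A-A.
$$
The set $A+A+A-A$ is covered by $4^{M^k}$ translates of $A$. Hence
$|A+tA|\leq p^{1/M}4^{M^k}|A|\leq e^{4\beta}|A|$.
\end{proof}

\section{The uncertainty principle for chirp bases}\label{sec:up}

Each basis $\Phi^t$ corresponds to a projection of the time-frequency plane $\F_p^2$:
$$
\pi_t(x,\xi)=\xi-tx\quad(t\in\F_p),\qquad\pi_\infty(x,\xi)=x.
$$
We first show that a set of about $p$ points has a large projection in some direction of $T^*$. We then apply this to the
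set where the ambiguity function of a vector is large.

\subsection{A projection theorem}
We use the lemma on paths of length three \cite[Corollary 6.20]{TV} in the following form. Let $K\geq2$ and
$E\subset A\times B$ with $|E|\geq|A||B|/K$. Then there are $A'\subset A$ and $B'\subset B$, with $|A'|\geq K^{-C}|A|$ and
$|B'|\geq K^{-C}|B|$, such that each $(x,\xi)\in A'\times B'$ admits at least $K^{-C}|A||B|$ pairs $(x',\xi')$ with
$(x,\xi'),(x',\xi'),(x',\xi)\in E$.

\begin{proposition}\label{prop:proj}
Let $T$ be $w$-generating, $K\geq2$ and $E\subset\F_p^2$. If $|E|\geq p/K$ and $|\pi_t(E)|\leq K\sqrt p$ for all
$t\in T^*$, then $K\geq p^{c/w}$.
\end{proposition}

\begin{proof}
The sets $A=\pi_\infty(E)$ and $B=\pi_0(E)$ have sizes between $K^{-2}\sqrt p$ and $K\sqrt p$, and
$|E|\geq K^{-3}|A||B|$. Let $A',B'$ be given by the lemma above; they do not depend on $t$. For $t\in T$, each path gives
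a representation
$$
\xi-tx=\pi_t(x,\xi')-\pi_t(x',\xi')+\pi_t(x',\xi)
$$
by three elements of $\pi_t(E)$. For fixed $(x,\xi)$, these elements determine $(x',\xi')$, because $t\neq0$. Therefore
$|B'-tA'|\,K^{-C}p\leq(K\sqrt p)^3$.

Let $X,Y$ be uniform on $A',B'$. Both entropies are within $C\log K$ of $\frac12\log p$, and we have just shown that
$d(Y;tX)\leq C\log K$ for $t\in T$. Since $1\in T$, the triangle inequality gives $d(X;tX)\leq C\log K$ for $t\in T$.
Corollary \ref{cor:fp} then yields $\log p\leq Cw\log K$.
\end{proof}

\subsection{Large values of the ambiguity function}
Write $\hat h(b)=\scal{h,\Phi^0_b}$ and $U_{x,\xi}g(y)=e(\xi y)g(y-x)$. The cross-ambiguity function of $h,g\in\C^p$ is
$$
\mathcal A_{h,g}(x,\xi)=\scal{h,U_{x,\xi}g}=\sqrt p\,V_gh(x,\xi),
$$
where $V_gh$ is the short-time Fourier transform of $h$ with window $g$. It is bounded by $\norm h_2\norm g_2$, and
Plancherel's identity gives
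\begin{equation}\label{eq:row}
\sum_\xi|\mathcal A_{h,g}(x,\xi)|^2=p\sum_y|h(y)|^2|g(y-x)|^2.
\end{equation}
The symmetry lemma \cite[Lemma 3.1]{GJ} says that the Fourier transform of $|V_gh|^2$ on $\F_p^2$ is
$V_hh\,\overline{V_gg}$, up to a rotation of the variables. By Plancherel again,
\begin{equation}\label{eq:sym}
\sum_{\F_p^2}|\mathcal A_{h,g}|^4=\sum_{\F_p^2}|\mathcal A_{h,h}|^2|\mathcal A_{g,g}|^2.
\end{equation}
Finally, for $\lambda\in\F_p^2$ and $t\in\F_p\cup\{\infty\}$, a direct computation shows that $U_\lambda\Phi^t_b$ is a
unimodular multiple of $\Phi^t_{b+\pi_t(\lambda)}$. Hence
\begin{equation}\label{eq:shift}
|\mathcal A_{h,g}(\lambda)|\leq\sum_b|\langle h,\Phi^t_{b+\pi_t(\lambda)}\rangle|\,|\langle g,\Phi^t_b\rangle|.
\end{equation}

\begin{lemma}\label{lem:main}
For $1\leq q<2$ there are $c_q,C_q>0$ with the following property. Let $T$ be $w$-generating, $L\geq2$ and
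$\norm f_2=1$. Suppose that for each $t\in T^*$ there is a vector $f_t$ with
$$
\norm{f_t}_2\leq1,\qquad\norm{f-f_t}_2\leq L^{-C_q},\qquad\norm{f_t}_{\ell^q(\Phi^t)}\leq(L\sqrt p)^{\frac1q-\frac12}.
$$
Then $L\geq p^{c_q/w}$.
\end{lemma}

\begin{proof}
Put $s=\sqrt p$. We write $u\lessapprox v$ if $u\leq L^{C'}v$ with $C'$ depending only on $q$. Until the last
paragraph we use only $\norm{f-f_t}_2\leq0.01$, so these exponents do not depend on the choice of $C_q\geq7$.

We need one elementary observation. If $0\leq v\leq1$, $\sum v^q\lessapprox s$ and $\sum v^2\gtrapprox s$, then
$v\gtrapprox1$ at $\gtrapprox s$ points. Indeed, the points where $v<\theta$ contribute at most $\theta^{2-q}\sum v^q$ to
$\sum v^2$. This is less than half of the total for a suitable $\theta\gtrapprox1$.

Let $h=f_0$. Let $S$ and $\Sigma$ be the sets where $|f_\infty|$ and $|\hat h|$, respectively, are at least
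$\theta_q(Ls)^{-1/2}$, with $\theta_q^{2-q}=10^{-4}$. Then $|S|,|\Sigma|\lessapprox s$, and the $\ell^q$ bounds give
$$
\norm{f_\infty}_{\ell^2(S^c)}\leq0.01,\qquad\|\hat h\|_{\ell^2(\Sigma^c)}\leq0.01.
$$
Define $g$ by $\hat g=\mathbf 1_\Sigma\hat h$, and put $h_1=\mathbf 1_Sh$ and $g_1=\mathbf 1_Sg$. All these vectors have
norm at most $1$. Moreover $\norm g_2\geq0.98$, and both $h_1$ and $g_1$ are within $0.05$ of $g$. It follows that
$\sum_\Sigma|\hat h_1||\hat g_1|\geq\frac12$. The function $a(x)=|\mathcal A_{h_1,g_1}(x,0)|\leq1$ therefore satisfies
$$
\sum_xa(x)^2=p\sum_b|\hat h_1(b)|^2|\hat g_1(b)|^2\geq\frac p{4|\Sigma|}\gtrapprox s,\qquad
\sum_xa(x)\leq\norm{h_1}_1\norm{g_1}_1\leq|S|\lessapprox s.
$$
By the observation, $a(x)\gtrapprox1$ for $\gtrapprox s$ values of $x$.

Fix such an $x$. By \eqref{eq:row} and Cauchy-Schwarz,
$$
\sum_\xi|\mathcal A_{h,g}(x,\xi)|^2\geq p\sum_y|h_1(y)|^2|g_1(y-x)|^2\geq\frac{p\,a(x)^2}{|S|}\gtrapprox s.
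$$
By \eqref{eq:shift} with $t=0$ and Young's inequality,
$$
\sum_\xi|\mathcal A_{h,g}(x,\xi)|^q\leq\|\hat h\|_q^q\,\|\hat g\|_1^q\leq(Ls)^{1-q/2}|\Sigma|^{q/2}\lessapprox s.
$$
So $|\mathcal A_{h,g}(x,\xi)|\gtrapprox1$ for $\gtrapprox s$ values of $\xi$. Summing over $x$, we get
$\sum|\mathcal A_{h,g}|^4\geq2\eta^2p$ for some $\eta=L^{-C'}$. Let
$$
E=\{\lambda\in\F_p^2:\ |\mathcal A_{h,h}(\lambda)|\geq\eta\}.
$$
Since $\sum|\mathcal A_{g,g}|^2\leq p$, the points outside $E$ contribute at most $\eta^2p$ to the right side of
\eqref{eq:sym}. Each point of $E$ contributes at most $1$. Hence $|E|\geq\eta^2p$.

Now choose $C_q$ so that $L^{-C_q}\leq\eta/8$, and let $t\in T^*$. We have
$|\mathcal A_{h,h}-\mathcal A_{f_t,f_t}|\leq2\norm{h-f_t}_2\leq\eta/2$. By \eqref{eq:shift}, the function
$$
\rho(u)=\sum_b|\langle f_t,\Phi^t_{b+u}\rangle|\,|\langle f_t,\Phi^t_b\rangle|
$$
is thus at least $\eta/2$ on $\pi_t(E)$. With $r=q/(2-q)$, Young's inequality gives
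$\sum\rho^r\leq\norm{f_t}_{\ell^q(\Phi^t)}^{2r}\leq Ls$. Therefore $|\pi_t(E)|\leq(2/\eta)^rLs\lessapprox s$.
Proposition \ref{prop:proj} applies with $K$ a power of $L$ whose exponent depends only on $q$, and the lemma follows.
\end{proof}

\subsection{The uncertainty principle and the short-time Fourier transform}

\begin{proof}[Proof of Theorem A]
(1) Let $\norm f_2=1$ and let $f_t$ be the orthogonal projection of $f$ on the span of $\{\Phi^t_b:b\in S_t\}$. Then
$\norm{f_t}_{\ell^1(\Phi^t)}\leq(L\sqrt p)^{1/2}$ and $\norm{f-f_t}_2=\norm f_{\ell^2(\Phi^t,S_t^c)}$. If
$L\leq p^{c_1/(2w)}$, the conclusion of Lemma \ref{lem:main} for $q=1$ fails. So $\norm{f-f_t}_2>L^{-C_1}$ for some
$t\in T^*$.

(2) Since $H_\alpha$ is non-increasing in $\alpha$, we may assume that $q=2\alpha\geq1$. Put
$$
L=2p^{-1/2}\max_{t\in T^*}\exp H_\alpha(f,\Phi^t).
$$
The Shannon entropies of $f$ in $\Phi^0$ and $\Phi^\infty$ add up to at least $\log p$ \cite{MU}, so $L\geq2$. We have
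$\log\norm f_{\ell^q(\Phi^t)}=(\frac1q-\frac12)H_\alpha(f,\Phi^t)$. Lemma \ref{lem:main} therefore applies with $f_t=f$ and
gives $L\geq p^{c_q/w}$.
\end{proof}

For the cubic window of Alltop \cite{Al}, Theorem A becomes a statement about a few rows of the short-time Fourier
transform.

\begin{corollary}\label{cor:stft}
Let $p\geq5$, $g(y)=p^{-1/2}e(-y^3/6)$, let $T$ be $w$-generating and $2\leq L\leq p^{c/w}$. Put
$\Lambda=(T\cup\{0\})\times\F_p$. If $S\subset\F_p$ and $\Sigma\subset\Lambda$ have at most $L\sqrt p$ elements each,
then for every $f\in\C^p$,
$$
\norm f_2\leq L^C\Bigl(\norm f_{\ell^2(S^c)}+\sqrt p\,\norm{V_gf}_{\ell^2(\Lambda\setminus\Sigma)}\Bigr).
$$
\end{corollary}

\begin{proof}
Put $\tilde f(y)=f(y)e(y^3/6)$. Expanding $(y-x)^3$ gives
$\sqrt p\,|V_gf(x,\xi)|=|\langle\tilde f,\Phi^x_{\xi-x^2/2}\rangle|$. Apply Theorem A(1) to $\tilde f$, with
$S_\infty=S$ and $S_x=\{\xi-x^2/2:(x,\xi)\in\Sigma\}$.
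\end{proof}

\section{Conclusion and future directions}

We have shown that $(\log p)^\eps$ explicit dilates expand every subset of $\F_p$ of size at most $\sqrt p$ by a
power, and that the corresponding chirp bases satisfy a stable uncertainty principle beyond $\sqrt p$. Two gaps remain.

The first concerns the number of slopes. For a fixed small power gain, Theorem B places the least number of dilates
between $c\log\log p$ and a small power of $\log p$. The lower bound is proved for dilates only, and we do not claim it
for bases.

\begin{problem}
Do $O(\log\log p)$ well-chosen slopes give a gain $p^c$ in Theorems A and B?
\end{problem}

The second concerns the constant $L^C$. The proof of Lemma \ref{lem:main} detects values of the ambiguity function that
are polynomially small in $L$. It therefore cannot tolerate errors of constant size, and the constant $c_\alpha$ that it
gives tends to $0$ as $\alpha\to1$.

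\begin{problem}
Does Theorem A(1) hold with a constant independent of $L$, and does Theorem A(2) hold for the Shannon entropy?
\end{problem}

\end{document}
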